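# Near-optimal forward-backward-forward splitting for pseudo-monotone inclusions with smooth convex constraints under Slater's condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider inclusions governed by a $\nu$-Hölder operator that is pseudo-monotone on a bounded feasible set. The set is described by smooth convex inequalities and has a known Slater point. This covers fractional programs with convex quadratic constraints, whose Lagrangian operator need not be pseudo-monotone. We design forward-backward-forward algorithms that return an $\epsilon$-KKT pair after $\widetilde O(\epsilon^{-2/\nu})$ evaluations of the operator and $\widetilde O(\min\{L\epsilon^{-1},\sqrt L\,\epsilon^{-1/2-1/\nu}\})$ evaluations of the constraints and their Jacobian. Here $L$ is the normalized smoothness constant of the constraints. We then prove that both counts are optimal, up to logarithmic factors, for deterministic algorithms in high dimension, already with one quadratic constraint.

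## 1. Introduction

Let $X$ be a compact convex subset of a Euclidean space $\mathbb H$, let $A\colon X\to\mathbb H$, and let $g_1,\dots,g_m$ be smooth convex functions. We study the problem
$$
\text{find } x\in D \text{ such that } 0\in Ax+\mathcal N_D(x),\qquad D=\{x\in X\mid g_i(x)\le 0,\ 1\le i\le m\},\tag{1}
$$
where $A$ is pseudo-monotone on $D$. The set $X$ is known, whereas $A$ and the $g_i$ can only be evaluated. In particular, the projection onto $D$ is not available.

*Previous work.* Chorobura, Necoara and Pesquet [6] equip Tseng's forward-backward-forward (FBF) method [15] with adaptive stepsizes. For pseudo-monotone inclusions with a $\nu$-Hölder part, they reach residual $\epsilon$ in $O(\epsilon^{-2/\nu})$ iterations (see also [7]) and ask whether sharper rates exist. They treat convex programs with functional constraints through the Lagrangian, and pseudo-convex programs over simple sets through projections. Their framework does not cover the combination of the two, as Example 2 shows.

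Functional constraints are much better understood under monotonicity [2, 17, 18]. In that setting, Wu, Luo and Ouyang [16] reach a weak gap $\epsilon$ with $O(\epsilon^{-1})$ operator evaluations and $O(\epsilon^{-1/2})$ Jacobian evaluations. The nonmonotone method of [19] requires a coherence condition on the primal-dual operator. When $A$ is a Lipschitz gradient, descent methods find KKT points with $O(\epsilon^{-2})$ Jacobian evaluations [3].

*Contributions.* We determine the deterministic oracle complexity of (1) under Assumption 1, up to logarithmic factors.

(i) *Modelling:* Pseudo-monotonicity is imposed on $A$ alone, and only on $D$. Slater's condition is assumed.

(ii) *Algorithms:* We leave the operator unchanged and make the constraints slightly strongly convex. This preserves pseudo-monotonicity, and every step in which a constraint is active then contracts the distance to a fixed reference point.

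(iii) *Convergence analysis:* An $\epsilon$-KKT pair is found with $\widetilde O(\epsilon^{-2/\nu})$ operator evaluations and, in the same run, $\widetilde O(\mathcal G)$ constraint evaluations, where
$$
\mathcal G=\min\{L\epsilon^{-1},\ \sqrt L\,\epsilon^{-1/2-1/\nu}\}.\tag{2}
$$
The bounds do not depend on $m$ or on the dimension. The bound $\widetilde O(L/\epsilon)$ holds even if $A$ is merely continuous.

(iv) *Optimality:* In high dimension, every deterministic algorithm needs $\widetilde\Omega(\mathcal G)$ constraint evaluations, whatever its budget of operator evaluations. The same construction gives $\widetilde\Omega(\epsilon^{-2/\nu})$ operator evaluations, so the exponent in [6] is optimal for such algorithms.

## 2. Background

We write $\mathcal N_S$ for the normal cone to a closed convex set $S$, and $t_+=\max\{t,0\}$. Constants in $O(\cdot)$ depend only on $\nu$, and a tilde hides logarithmic factors.

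**Definition 1.** $A$ is pseudo-monotone on $D$ if, for all $x,x'\in D$,
$$
\langle Ax,x'-x\rangle\ge0\ \Longrightarrow\ \langle Ax',x'-x\rangle\ge 0 .
$$

Suppose also that $A$ is continuous, and let $S\subset D$ be nonempty, compact and convex. By Brouwer's theorem, $x\mapsto\operatorname{proj}_S(x-Ax)$ has a fixed point $x_S\in S$. Pseudo-monotonicity then gives
$$
(\forall p\in S)\quad\langle Ap,p-x_S\rangle\ge0.\tag{3}
$$

We also use the usual multiplier rule. If differentiable convex functions $q_i$ are all negative at some point of a closed convex set $Z$, then the normal cone to $\{x\in Z\mid q_i(x)\le0\ \forall i\}$ at $p$ is $\mathcal N_Z(p)$ plus the cone generated by the active gradients.

## 3. Assumptions and examples

**Assumption 1.** There are $\nu\in\,]0,1]$ and $L\ge1$ such that:

1. $X$ is compact and convex, with diameter at most $1$.
2. Each $g_i\colon\mathbb H\to\mathbb R$ is convex and has an $L$-Lipschitz gradient.
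3. A point $x_0\in X$ is known with $g_i(x_0)\le-1$ for all $i$.
4. $\|Ax\|\le1$ and $\|Ax-Ax'\|\le\|x-x'\|^\nu$ for all $x,x'\in X$.
5. $A$ is pseudo-monotone on $D$.

The unit constants are obtained by rescaling. If the original problem has diameter $R$, Slater margin $\sigma$ and $H$-Lipschitz constraint gradients, then $L=\max\{1,HR^2/\sigma\}$.

An *operator evaluation* returns $Ax$. A *constraint evaluation* returns $(g_i(x),\nabla g_i(x))_{1\le i\le m}$. Other computations are not counted. Throughout, $\epsilon\in\,]0,1/2]$. As in [6], accuracy is measured by the residual of the Lagrangian inclusion, here with the maximum norm in the dual block.

**Definition 2.** A pair $(x,y)\in X\times[0,+\infty[^m$ is an $\epsilon$-KKT pair if
$$
\operatorname{dist}\Big(0,\;Ax+\sum_iy_i\nabla g_i(x)+\mathcal N_X(x)\Big)\le\epsilon,
$$
$g_i(x)\le\epsilon$ for all $i$, and $g_i(x)\ge-\epsilon$ whenever $y_i>0$.

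**Example 1** (Fractional programs with quadratic constraints). Let $f$ be a convex quadratic function divided by an affine function that is positive on $X$. Let the $g_i$ be convex quadratics with a Slater point. Then $f$ is pseudo-convex and, after rescaling, $A=\nabla f$ satisfies Assumption 1 with $\nu=1$.

**Example 2** (Failure of the Lagrangian approach). Minimize $f(x)=x/(1+x)$ over $X=[-1/2,1]$ subject to $-x\le0$. The Lagrangian operator is $T(x,y)=(f'(x)-y,\,x)$, and the only KKT pair is $(0,1)$. For $x\neq0$,
$$
\langle T(x,y),(x,y)-(0,1)\rangle=x(f'(x)-1)<0,
$$
so $T$ is not pseudo-monotone. Its Jacobian $J$ at $(0,1)$ has the double eigenvalue $-1$. The FBF map with stepsize $\gamma$ has Jacobian $\operatorname{Id}-\gamma J+\gamma^2J^2$ there, with double eigenvalue $1+\gamma+\gamma^2$. The solution is therefore repelling for every $\gamma>0$.

## 4. Forward-backward-forward algorithms with curved constraints

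### 4.1. Common ingredients

Set
$$
\omega=\epsilon/8,\qquad r=(\epsilon/100)^{1/\nu},\qquad \gamma=50r/\epsilon\le1/2 .
$$
Hölder continuity gives
$$
\|Ax-Ax'\|\le\frac{\epsilon}{100}\max\Big\{1,\frac{\|x-x'\|}{r}\Big\}.\tag{4}
$$
The first lemma is the classical estimate for an FBF step [6, 15].

**Lemma 1.** Let $S\subset X$ be nonempty, closed and convex, and let $x\in X$. Define
$$
p=\operatorname{proj}_S(x-\gamma Ax),\qquad u=\frac{x-p}{\gamma}+Ap-Ax,\qquad x^+=\operatorname{proj}_X(x-\gamma u).
$$
Then $u\in Ap+\mathcal N_S(p)$. If $\|x-p\|\le r$, then $\|u\|\le0.03\,\epsilon$. If $\|x-p\|\ge r$, then
$$
(\forall z\in X)\quad\|x^+-z\|^2\le\|x-z\|^2-\tfrac34\|x-p\|^2-2\gamma\langle u,p-z\rangle.\tag{5}
$$

*Proof.* The inclusion characterizes the projection, and the bound on $u$ follows from (4). For the last claim, use the identity
$$
\|x-\gamma u-z\|^2=\|x-z\|^2-\|x-p\|^2+\gamma^2\|Ap-Ax\|^2-2\gamma\langle u,p-z\rangle .
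$$
By (4), $\gamma\|Ap-Ax\|\le\|x-p\|/2$, and $\operatorname{proj}_X$ is nonexpansive. ∎

We now curve the constraints:
$$
h_i=g_i+\frac\omega2\|\cdot-x_0\|^2,\qquad E=\{x\in X\mid h_i(x)\le0\ \forall i\}.
$$
Then $x_0\in E\subset D$. We fix a point $\bar x=x_E$ as in (3). For $w\in X$, we use the moving-ball models of [1],
$$
q_i(x)=h_i(w)+\langle\nabla h_i(w),x-w\rangle+L\|x-w\|^2 .
$$
Since $h_i$ is $\omega$-strongly convex and $\nabla h_i$ is $2L$-Lipschitz,
$$
h_i(x)\le q_i(x)\le h_i(x)+\Big(L-\frac\omega2\Big)\|x-w\|^2,\qquad\|\nabla q_i(x)-\nabla h_i(x)\|\le4L\|x-w\|.\tag{6}
$$
Let $p\in X$ and $d=\|p-w\|\le1$. Convexity gives $\langle\nabla h_i(w),w-x_0\rangle\ge h_i(w)+1$, and hence
$$
\langle\nabla q_i(p),p-x_0\rangle\ge q_i(p)-Ld^2+1-2Ld\ge q_i(p)+1-3Ld.\tag{7}
$$

**Lemma 2.** Let $w,p\in X$ and $y\ge0$ satisfy $q_i(p)\le0$ and $y_iq_i(p)=0$ for all $i$. Set $Y=\sum_iy_i$ and $d=\|p-w\|$, and let $e\in Ap+\sum_iy_i\nabla q_i(p)+\mathcal N_X(p)$. Then
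$$
(1-3Ld)Y\le1+\|e\|.\tag{8}
$$
If $\|e\|\le\epsilon/4$, $LYd\le\epsilon/8$ and $Ld^2\le\epsilon/2$, then $(p,y)$ is an $\epsilon$-KKT pair, $p\in D$ and $Y\le2$.

*Proof.* Taking the inner product of $e$ with $p-x_0$ and using (7) gives (8). Under the additional hypotheses, (8) yields $Y\le2$. By (6), the distance in Definition 2 is at most $\|e\|+4LYd+\omega Y\le\epsilon$. Moreover, $g_i(p)\le q_i(p)\le0$. If $y_i>0$, then $g_i(p)\ge-Ld^2-\omega/2\ge-\epsilon$. ∎

### 4.2. First algorithm: many operator steps per constraint evaluation

**Algorithm 1.** Set $\Delta=\sqrt{\epsilon/(2L)}$ and $w=x_0$. Repeat:

- **(a)** Evaluate the constraints at $w$ and form the models $q_i$. Let $Z=\{x\in X\mid\|x-w\|\le\Delta\}$.
- **(b)** If $\min_Z\max_iq_i\ge0$, let $p$ be the minimizer, set $\tilde p=p$, and go to (e).
- **(c)** Otherwise, let $S=\{x\in Z\mid q_i(x)\le0\ \forall i\}$. Starting from $x=w$, iterate the step of Lemma 1 until $\|x-p\|\le r$. Write the final residual as
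$$
u=Ap+\sum_iy_i\nabla q_i(p)+\beta(p-w)+\zeta,\tag{9}
$$
where $\zeta\in\mathcal N_X(p)$ and the multipliers $y_i,\beta\ge0$ vanish for inactive constraints of $S$.
- **(d)** Let $\alpha=2L\sum_iy_i+\beta$. If $\alpha\|p-w\|\le0.15\,\epsilon$, return $(p,y)$. Otherwise set $\tilde p=p-u/\alpha$.
- **(e)** Replace $w$ by $\operatorname{proj}_X\big((w+\tilde p)/2\big)$.

The decomposition (9) exists by the multiplier rule. The correction in (d) is of the hybrid extragradient type [13].

**Theorem 1.** Under Assumption 1, Algorithm 1 returns an $\epsilon$-KKT pair with $p\in D$. It uses at most $2+\frac{64L}{\epsilon}\ln\frac{300L}{\epsilon}$ constraint evaluations and $O\big((\epsilon^{-2/\nu}+L/\epsilon)\ln(L/\epsilon)\big)$ operator evaluations.

*Proof.* Write $d=\|p-w\|$, $Y=\sum_i y_i$ and $V=\|w-\bar x\|^2\le1$. When the algorithm stops, Lemma 2 applies with $e=u-\beta(p-w)$. Indeed, $\|e\|\le0.18\,\epsilon$, $LYd\le0.075\,\epsilon$ and $d\le\Delta$.

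i) *Contraction.* Consider an iteration that does not stop. In case (b), the optimality condition has the form (9) with $u=0$, with $Y=1$, and without the term $Ap$. Define $\alpha$ as in (d). In both cases,
$$
y_i>0\Rightarrow q_i(p)\ge0,\qquad\beta>0\Rightarrow d=\Delta,\qquad\|u\|/\alpha\le d/5 .
$$
Put $\Theta=\|p-\bar x\|^2-(1-\frac{\omega}{2L})V$. If $y_i>0$, then (6) and $h_i(\bar x)\le0$ give
$$
\langle\nabla q_i(p),p-\bar x\rangle=q_i(p)-q_i(\bar x)+L\|p-\bar x\|^2\ge L\Theta .
$$
If $\beta>0$, then $\Delta^2\ge\omega V/(2L)$ gives
$$
\langle p-w,p-\bar x\rangle=\tfrac12\big(\|p-\bar x\|^2-V+\Delta^2\big)\ge\Theta/2 .
$$
In case (c) we have $p\in E$, so $\langle Ap,p-\bar x\rangle\ge0$. Thus $\langle u,p-\bar x\rangle\ge\alpha\Theta/2$ in both cases, which implies
$$
\|\tilde p-\bar x\|^2\le\Big(1-\frac\omega{2L}\Big)V+\frac{d^2}{25}.
$$
Since $\|\tilde p-w\|\ge4d/5$, the next value of $V$ satisfies
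$$
V^+\le\frac V2+\frac{\|\tilde p-\bar x\|^2}2-\frac{\|\tilde p-w\|^2}4\le\Big(1-\frac{\epsilon}{32L}\Big)V-\frac{d^2}8.\tag{10}
$$

ii) *Termination.* Suppose that $d\le\epsilon/(100L)$. Then $d<\Delta$, so $\beta=0$. Case (b) cannot occur, since its optimality condition and (7) would give $0\ge1-3Ld$. In case (c), inequality (8) gives $Y\le2$. Hence $\alpha d\le0.04\,\epsilon$, and the algorithm stops.

By (10), a nonstopping iteration of index $k\ge0$ therefore satisfies
$$
\exp\Big(-\frac{k\epsilon}{32L}\Big)\ge V\ge\frac18\Big(\frac{\epsilon}{100L}\Big)^2 .
$$
This bounds the number of constraint evaluations.

iii) *Inner iterations.* In step (c), we have $S\subset D$ and $\|w-x_S\|\le\Delta$. By (3) and (5) with $z=x_S$, there are at most $1+4\Delta^2/(3r^2)$ inner steps. Each uses two operator evaluations. Multiplying by the number of outer iterations completes the proof. ∎

**Remark 1.** If $A$ is merely continuous on $X$, then (4) still holds for some $r>0$, by uniform continuity and convexity of $X$. With this $r$ and $\gamma=50r/\epsilon$, the bound on constraint evaluations is unchanged.

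When $m$ is large, one may prefer to avoid full Jacobians and subproblems with $m$ balls. Entropy smoothing [12] achieves this.

**Corollary 1.** Suppose that Assumption 1 holds and that $\|\nabla g_i\|\le G$ on $X$, with $G\ge1$. Then an $\epsilon$-KKT pair can be found with $\widetilde O(L/\epsilon+G^2/\epsilon^2)$ evaluations of $(g_i(x))_i$ and of a single combination $\sum_iy_i\nabla g_i(x)$, and with $\widetilde O(\epsilon^{-2/\nu}+L/\epsilon+G^2/\epsilon^2)$ operator evaluations. Every subproblem is a projection onto the intersection of $X$ with at most two balls.

*Proof.* Let $\mu=\epsilon/(2\ln(8mG/\epsilon))$ and $\phi=\mu\ln\sum_ie^{g_i/\mu}$. Then $\phi$ is convex, $\phi\ge\max_ig_i$ and $\phi(x_0)\le-1/2$. Its gradient is $(L+G^2/\mu)$-Lipschitz on $X$.

Theorem 1 uses smoothness only on $X$. Apply it to the single constraint $2\phi\le0$ with accuracy $\epsilon/2$. This gives $p\in D$ and a multiplier $\bar y\le2$. Set $y_i=2\bar y\,e^{(g_i(p)-\phi(p))/\mu}$.

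If $\bar y>0$, then $\phi(p)\ge-\epsilon/4$. Hence $y_i\le\epsilon/(2mG)$ whenever $g_i(p)<-\epsilon$. Replacing these multipliers by zero changes the residual by at most $\epsilon/2$. ∎

### 4.3. Second algorithm: many constraint evaluations per operator step

For large $L$, it is better to approximate the projection onto $E$. The cost of doing so depends on the multiplier of that projection. For $w\in X$, write
$$
z=w-\gamma Aw,\qquad\bar p=\operatorname{proj}_Ez,\qquad z-\bar p\in\sum_i\lambda_i\nabla h_i(\bar p)+\mathcal N_X(\bar p),\qquad\lambda=\sum_i\lambda_i .
$$
Here $\lambda_i\ge0$ and $\lambda_ih_i(\bar p)=0$. Taking inner products with $\bar p-x_0$ and with $\bar p-\bar x$ gives
$$
\lambda\le\|z-\bar p\|\le\tfrac32,\qquad\langle z-\bar p,\bar p-\bar x\rangle\ge\tfrac{\lambda\omega}{2}\|\bar p-\bar x\|^2.\tag{11}
$$

**Lemma 3.** Let $\xi\in\,]0,1/2]$. Without knowledge of $\lambda$, one can find $v\in X$ with $\|v-\bar p\|\le\xi$ using $O(\sqrt{1+\lambda L}\,\ln(L/\xi))$ constraint evaluations.

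*Proof.* Let $h=\max\{0,h_1,\dots,h_m\}$ and $\delta=\xi^2/(10L)$. For $\mu=1/L,2/L,4/L,\dots$, compute a $\delta$-minimizer $v$ of $\frac12\|\cdot-z\|^2+\mu h$ over $X$ (see the Appendix). Stop when $h(v)\le2L\delta$.

The Lagrangian of the projection problem is $1$-strongly convex, and $\bar p$ minimizes it over $X$. Therefore
$$
\tfrac12\|v-\bar p\|^2+(\mu-\lambda)h(v)\le\delta .
$$
Thus the test succeeds as soon as $\mu\ge2\lambda$. Whenever it succeeds, $\|v-\bar p\|^2\le2\delta+4\lambda L\delta\le\xi^2$. The costs $O(\sqrt{1+\mu L}\,\ln(L/\delta))$ of the successive trials sum geometrically. ∎

**Algorithm 2.** Set $\xi=(r/(100L))^{2/\nu}$ and $w=x_0$. Repeat:

- **(a)** Let $z=w-\gamma Aw$, and compute $v$ by Lemma 3.
- **(b)** If $\|v-w\|\le2r$, form the models $q_i$ at $v$ and project $z$ onto $\{x\in X\mid q_i(x)\le0\ \forall i\}$. Denote the projection by $p$ and its multipliers by $\gamma y$. Return $(p,y)$.
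- **(c)** Otherwise, replace $w$ by $\operatorname{proj}_X(v-\gamma(Av-Aw))$.

**Theorem 2.** Under Assumption 1, Algorithm 2 returns an $\epsilon$-KKT pair with $p\in D$. It uses $O(\epsilon^{-2/\nu})$ operator evaluations and
$$
O\Big(\big(\epsilon^{-2/\nu}+\sqrt L\,\epsilon^{-1/2-1/\nu}\big)\ln^{3/2}(L/\epsilon)\Big)
$$
constraint evaluations.

*Proof.* i) *Number of evaluations.* Let $V=\|w-\bar x\|^2$. In a nonstopping iteration, $\|\bar p-w\|\ge r$. By (5) and (11), the exact FBF step on $E$ would give a squared distance to $\bar x$ of at most
$$
V-\tfrac34\|w-\bar p\|^2-\lambda\omega\|\bar p-\bar x\|^2\le(1-\lambda\omega/2)V-\tfrac58r^2,
$$
where we used $\lambda\omega\le1/8$. The actual step differs from the exact one by at most $\xi+\gamma\xi^\nu\le\frac32\xi^\nu$. This changes the squared distance by at most $3\xi^\nu\le r^2/8$. Hence
$$
V^+\le(1-\lambda\omega/2)V-r^2/2 .
$$
The number $K$ of iterations is thus at most $1+2/r^2$, and $V\ge r^2/2$ at each nonstopping iteration. We multiply the contraction factors and bound the last two multipliers by (11). This gives
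$$
\sum_k\lambda^{(k)}\le3+\frac{2}{\omega}\ln\frac{2}{r^2}.
$$
By the Cauchy–Schwarz inequality,
$$
\sum_k\sqrt{1+\lambda^{(k)}L}\le K+\Big(KL\sum_k\lambda^{(k)}\Big)^{1/2}.
$$
Lemma 3 now yields the stated count.

ii) *Output.* The point $x'=\bar p+\xi(x_0-\bar p)$ satisfies $q_i(x')\le-\xi+4L\xi^2<0$. The multipliers in (b) therefore exist, and $\|z-p\|\le\|z-\bar p\|+\xi$. Since $p\in E$,
$$
\|p-\bar p\|^2\le\|z-p\|^2-\|z-\bar p\|^2\le4\xi .
$$
Thus $d=\|p-v\|\le3\sqrt\xi\le0.03\,r/L$ and $\|p-w\|\le3r$.

The vector $e=(w-p)/\gamma+Ap-Aw$ has the form required in Lemma 2, with the models based at $v$. By (4), $\|e\|\le0.09\,\epsilon$. Inequality (8) gives $Y\le2$, so all the hypotheses of Lemma 2 hold. ∎

Using Algorithm 1 when $L/\epsilon\le\epsilon^{-2/\nu}$, and Algorithm 2 otherwise, gives the following.

**Corollary 2.** Under Assumption 1, an $\epsilon$-KKT pair can be found with $O(\epsilon^{-2/\nu}\ln(1/\epsilon))$ operator evaluations and $O(\mathcal G\ln^{3/2}(L/\epsilon))$ constraint evaluations.

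## 5. Lower bounds

We now allow any deterministic algorithm. It may evaluate $A$ anywhere in $X$ and the constraints anywhere in $\mathbb H$.

**Theorem 3.** For every $\nu\in\,]0,1]$, there are $\epsilon_0,c_0>0$ with the following property. Let $\epsilon\le\epsilon_0$, $L\ge1$ and $T\in\mathbb N$, and let the dimension be sufficiently large in terms of $\nu,\epsilon,L,T$. Consider the instances of Assumption 1 with a single constraint, given by a convex polynomial of degree at most two. Suppose that a deterministic algorithm returns an $\epsilon$-KKT pair within $T$ evaluations on all of them. Then:

i) on some instance, it makes at least $c_0\,\mathcal G/\ln^{3+1/\nu}(1/\epsilon)$ constraint evaluations;

ii) on some instance, it makes at least $c_0\,\epsilon^{-2/\nu}/\ln^{2+2/\nu}(1/\epsilon)$ operator evaluations.

We build a field that increases $N$ coordinates one after another. Each coordinate is then replaced by a block of variables that can be crossed only by evaluating the constraint. Chains and resisting rotations are standard tools [4, 10]. Links through a path graph appear in distributed lower bounds such as [14]. The new ingredient is a chain that is pseudo-monotone.

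### 5.1. A pseudo-monotone chain

Fix $N\ge4$ and $S\ge12$, and let $\eta=1/(4S)$. For $v\in\mathbb R^N$, define capacities $c_j=e^{3-v_j}$ for $j<N$, and $c_N=+\infty$. Distribute a mass $\sigma>0$ by filling these capacities in order. That is, define $\pi=\pi(v,\sigma)\ge0$ by
$$
\sum_{i\le j}\pi_i=\min\Big\{\sigma,\sum_{i\le j}c_i\Big\},\qquad1\le j\le N .
$$
This map is a continuous selection of the smooth maps $(c_1,\dots,c_{J-1},\sigma-\sum_{i<J}c_i,0,\dots,0)$. Consequently, almost everywhere along any Lipschitz path,
$$
\|\dot\pi\|\le2\|\pi\|\,\|\dot v\|+|\dot\sigma|.\tag{12}
$$
In particular, $\pi/\|\pi\|$ is $2$-Lipschitz in $v$.

Let $u\in\mathbb R^N$, $0<z\le S$ and $\sigma=1-e^{-z}$. Since $\eta z\le1/4$, the contraction principle shows that
$$
v=u+\eta z\,\frac{\pi(v,\sigma)}{\|\pi(v,\sigma)\|}\tag{13}
$$
has a unique solution $v$, which is locally Lipschitz in $(u,z)$. Put $P(u,z)=\pi(v,\sigma)$. Extend $P$ continuously by $P=0$ for $z\le0$, and set
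$$
Q(u,z)=\eta\|P(u,z)\|+e^{-z_+}.
$$

**Lemma 4.** On $\mathbb R^N\times\,]-\infty,S]$, the following hold:

i) The field $-(P,Q)$ is pseudo-monotone.

ii) Almost everywhere along line segments, $\|\dot P\|\le4\|P\|\,\|\dot u\|+4Q|\dot z|$.

iii) If $P_{j+1}>0$, then $u_j>2$.

*Proof.* i) Associate with $(u,z)$ the vector $W=(P_je^{v_j})_j$ if $z>0$, and $W=(z,0,\dots,0)$ otherwise. For $z>0$, all entries of $W$ before the last nonzero one equal $e^3$. That last entry is positive, and it is at most $e^3$ unless its index is $N$. Hence any two such vectors are comparable componentwise.

For two points $(u,z)$ and $(u',z')$, we claim that
$$
W'\ge W\ \Longrightarrow\ \langle P,u'-u\rangle+Q(z'-z)\ge0,\tag{14}
$$
with strict inequality if $W'\neq W$. This is clear when $z\le0$.

If $z>0$, then $z'>0$. Concavity of $1-e^{-z}$ and convexity of the exponential give
$$
\sigma+e^{-z}(z'-z)\ge\sigma'=\sum_jW_j'e^{-v_j'}\ge\sum_jP_je^{v_j-v_j'}\ge\sigma-\langle P,v'-v\rangle .
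$$
The middle inequality is strict if $W'\ne W$. Moreover, (13) and the Cauchy–Schwarz inequality give
$$
\langle P,u'-u\rangle\ge\langle P,v'-v\rangle-\eta\|P\|(z'-z).
$$
Together, these prove (14).

Now suppose that $\langle P,u'-u\rangle+Q(z'-z)\le0$. Comparability and the strict form of (14) force $W\ge W'$. Applying (14) with the two points exchanged proves pseudo-monotonicity.

ii) For $z>0$, equation (13) gives $\|\dot v\|\le\|\dot u\|+\eta|\dot z|+\|\dot P\|/(4\|P\|)$. Substitute this in (12) and absorb the last term.

iii) If $P_{j+1}>0$, then $c_j<\sigma<1$. Hence $v_j>3$, and $u_j\ge v_j-1/4>2$. ∎

### 5.2. The hard instance

Choose
$$
S=\frac4\nu\ln\frac1\epsilon,\qquad\tau=500S\epsilon,\qquad a_0=11\sqrt{S\tau/L},
$$
$$
a=\max\{\tau^{1/\nu},a_0\},\qquad\ell=\lfloor a/a_0\rfloor,\qquad N=\lfloor(24Sa)^{-2}\rfloor .
$$
Let $\theta=\tau/a$ and $\kappa=\max\{1,\theta\}$. For $\epsilon\le\epsilon_0(\nu)$, we have $S\ge12$, $\tau\le1$ and $N\ge4$, uniformly in $L\ge1$. Moreover,
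$$
\max\{\sqrt N,\kappa\}\le1/a\le e^{S/4}.\tag{15}
$$

Points are written $(x,s)\in\mathbb R^n\times\mathbb R$. The first $3\ell N$ coordinates of $x$ form $N$ consecutive blocks of length $3\ell$. The remaining coordinates are idle. We use the following linear maps:

- $(Ux)_j$ is the sum of the first $\ell$ entries of block $j$, divided by $\sqrt\ell$.
- $(\tilde Ux)_j$ is defined in the same way from the last $\ell$ entries.
- $Bx$ lists the differences of consecutive entries within each block.
- $x^\perp$ is obtained by subtracting from each block its mean and setting the idle coordinates to zero.

Both $U$ and $\tilde U$ have orthonormal rows. The spectrum of the path Laplacian gives $\|B\|\le2$ and $\|x^\perp\|\le\frac{3\ell}2\|Bx\|$. Define
$$
X=\{x\mid\|x\|\le\tfrac14\}\times[0,\tfrac12],\qquad x_0=(0,\tfrac12),\qquad g(x,s)=\frac L8\|Bx\|^2-2s .
$$

Evaluate $P$ and $Q$ at $u=Ux/a$ and $z=S-s/\tau$, and let $\tilde u=\tilde Ux/a$. Set
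$$
\tilde P_1=P_1,\qquad\tilde P_{j+1}=\min\{1,(\tilde u_j)_+\}\,P_{j+1},\qquad M=\eta\|P\|+e^{-z_+}/\kappa .
$$
With $c=10\epsilon$, the operator is
$$
A(x,s)=\frac{c}{M}\Big(-U^\top\tilde P,\ \frac Q\theta\Big).\tag{16}
$$

**Lemma 5.** This instance satisfies Assumption 1. Moreover, $\tilde P=P$ at every point of $X$ where $g\le\epsilon$.

*Proof.* Conditions 1–3 are immediate. If $g(x,s)\le\epsilon$, then $\ell\le a/a_0$ gives
$$
\|x^\perp\|\le\frac{3\ell}{2}\sqrt{\frac{8(2s+\epsilon)}{L}}\le0.4\,a\sqrt{\frac{2s+\epsilon}{S\tau}}.\tag{17}
$$
If $s\ge S\tau$, then $\tilde P=P=0$. Otherwise $|u_j-\tilde u_j|\le\sqrt2\|x^\perp\|/a\le1$, and Lemma 4.iii gives $\tilde P=P$.

On $D$, the operator $A$ is therefore a pointwise positive multiple of the pullback of $-(P,Q)$ by an affine map. This proves condition 5.

For condition 4, note that $\|P\|\le4SM$ and $Q\le\kappa M$. Hence $\|A\|\le c(4S+\kappa/\theta)\le1$.

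Let $b=\min\{a,\tau\}=\tau/\kappa$. Along a segment traversed at unit speed, Lemma 4.ii gives
$$
\|\dot P\|\le17SM/b,\qquad\|\dot{\tilde P}\|\le21SM/b,\qquad|\dot M|\le6M/b .
$$
Thus $\tilde P/M$ is $45S/b$-Lipschitz. The scalar $Q/(\theta M)$ is constant when $\theta\le1$. When $\theta>1$, it equals $1-(1-1/\theta)\eta\|P\|/M$, lies in $[0,1]$, and is $11/b$-Lipschitz.

Consequently, $A$ has Lipschitz constant at most $46Sc/b\le\tau/b$ and oscillation at most $c(8S+1)\le\tau$. Its values at two points at distance $t$ differ by at most
$$
\tau\min\{1,t/b\}\le\tau(t/b)^\nu\le t^\nu,
$$
because $b\ge\tau^{1/\nu}$. ∎

**Lemma 6.** If block $N-1$ of $x$ vanishes, then $(x,s)$ is not part of any $\epsilon$-KKT pair.

*Proof.* Suppose that $((x,s),y)$ is an $\epsilon$-KKT pair. Then (17) holds and $\tilde P=P$. By Lemma 4.iii, $P_N=0$. To reach a contradiction, it suffices to find $d$ in the tangent cone to $X$ at $(x,s)$ such that
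$$
y\langle\nabla g(x,s),d\rangle\le0,\qquad\langle A(x,s),d\rangle<-\epsilon\|d\|.\tag{18}
$$

i) *Case $\|P\|\ge e^{-z_+}/\kappa$.* Here $z>0$ and $\rho:=c\|P\|/M\ge c/2$. Since also $\sqrt N\|P\|\ge1-e^{-z}$, inequality (15) gives
$$
1/\|P\|\le\sqrt N+\kappa\le2e^{S/4}.
$$
Let $\hat P=P/\|P\|$. Whenever $P_j>0$, we have $u_j\le v_j\le3+\ln(1/P_j)$. Using $t\ln(1/t)\le t\ln\sqrt N+1/\sqrt N$ with $t=\hat P_j$, we obtain
$$
\langle u,\hat P\rangle\le\sqrt N\big(4+\ln(2e^{S/4})+\ln\sqrt N\big)\le\sqrt N(5+S/2).
$$

Let $f\in\mathbb R^n$ equal $\hat P_j/\sqrt\ell$ throughout block $j$, and zero on the idle coordinates. Then $Uf=\hat P$, $Bf=0$ and $\|f\|=\sqrt3$. By (17), $\|x^\perp\|\le a$, so
$$
\langle x,f\rangle=3\langle U(x-x^\perp),\hat P\rangle\le3a\big(\langle u,\hat P\rangle+1\big)\le3aS\sqrt N\le\tfrac18 .
$$

Take $d=(f-2x,0)$. If $\|x\|=1/4$, then $\langle x,f-2x\rangle\le0$, so $d$ lies in the tangent cone. Furthermore,
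$$
\langle\nabla g,d\rangle=-\tfrac L2\|Bx\|^2\le0,\qquad\langle A,d\rangle\le-\rho+2\rho\|x\|\le-c/4 .
$$
Since $\|d\|<2.5$, this proves (18).

ii) *Case $\|P\|<e^{-z_+}/\kappa$.* If $z>0$, then $1-e^{-z}<\sqrt Ne^{-z}$. Thus in any case $z\le\ln(1+\sqrt N)\le S/2$, and $s\ge S\tau/2\ge\epsilon$. The $x$-component of $A$ has norm at most $c$. Its $s$-component is at least $c\kappa/(2\theta)\ge c/2$. If $y=0$, take $d=(0,-1)$.

If $y>0$, then $g\ge-\epsilon$, so $\frac L8\|Bx\|^2\ge s$. Take $d=(-x^\perp/s,-1)$. This vector lies in the tangent cone, and
$$
\langle\nabla g,d\rangle=2-\frac{L\|Bx\|^2}{4s}\le0 .
$$
By (17), $\|x^\perp\|/s\le1/(S\theta)$. Therefore
$$
\langle A,d\rangle\le\frac{c}{S\theta}-\frac{c\kappa}{2\theta}\le-\frac{c\kappa}{4\theta},\qquad\|d\|\le\frac{2\kappa}\theta .
$$
Since $c/8>\epsilon$, (18) holds again. ∎

### 5.3. Proof of Theorem 3

i) Suppose that, among the first $3\ell N$ coordinates, a query $x$ is supported on the first $k$. Call these coordinates revealed. The $x$-component of $\nabla g$ is then supported on the first $k+1$ coordinates. So a constraint evaluation extends the revealed prefix by at most one.

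The $x$-component of $A$ is supported on the first thirds of the blocks. It involves block $j+1$ only if $\tilde u_j>0$, which requires that the prefix has entered the last third of block $j$. Extending the prefix to contain this support never adds a coordinate from the middle third of a block. Hence block $N-1$ remains unrevealed as long as fewer than $\ell(N-2)$ constraint evaluations have been made.

Take $n\ge3\ell N+T+1$, and choose the $3\ell N$ orthonormal coordinate vectors during the run. Each newly revealed vector is taken orthogonal to the previous ones and to all queries so far, including the current one. At the end, choose the remaining vectors orthogonal to the previous ones, to all queries and to the output.

Each answer depends only on the vectors revealed by then. The whole run is therefore consistent with one rotated copy of the instance, and rotations of $x$ preserve $X$ and $x_0$. By Lemma 6, the algorithm must make at least $\ell(N-2)$ constraint evaluations. Finally, up to absolute constants,
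$$
\ell(N-2)\gtrsim\frac{1}{S^2aa_0}\gtrsim\min\Big\{\frac{L}{S^3\tau},\ \frac{\sqrt L}{S^{5/2}\tau^{1/2+1/\nu}}\Big\}.
$$
Substituting $\tau=500S\epsilon$ proves the first statement.

ii) Use the same construction with $a=\tau^{1/\nu}$, blocks of length one, $Ux=\tilde Ux=(x_1,\dots,x_N)$ and $g\equiv-1$. Then $x^\perp=0$ and $\tilde P=P$ throughout $X$, so Lemma 5 holds.

Every $\epsilon$-KKT pair has $y=0$, and the proof of Lemma 6 applies with $f=U^\top\hat P$. Each operator evaluation reveals at most one coordinate, and constraint evaluations reveal none. The rotation argument shows that at least $N-1$ operator evaluations are needed. This number is of order $S^{-2}\tau^{-2/\nu}$, which proves the second statement. ∎

**Remark 2.** In the second instance, $A+\mathcal N_X$ satisfies Assumption 1 of [6] with $\mu=2\nu$. The exponent $2/\nu$ discussed in the conclusion of [6] therefore cannot be lowered by a deterministic algorithm with dimension-independent guarantees.

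## 6. Conclusion

For Hölder operators that are pseudo-monotone on a bounded feasible set with a known Slater point, we have determined the deterministic, dimension-independent complexity of finding an $\epsilon$-KKT pair. It is $\widetilde\Theta(\epsilon^{-2/\nu})$ in the operator and $\widetilde\Theta(\mathcal G)$ in the smooth convex constraints, and one run attains both bounds. In particular, for fixed $L$ the constraints cost $\widetilde\Theta(1/\epsilon)$ evaluations, whatever the Hölder exponent.

The lower bounds do not cover randomized algorithms or the subclass of gradient operators. The instance in Theorem 3.i is shown to be pseudo-monotone only on $D$. Whether pseudo-monotonicity on all of $X$ permits fewer constraint evaluations remains open.

## Appendix

**Lemma** ([11, Section 2.3]). Let $f$ be the maximum of finitely many $1$-strongly convex functions on $\mathbb H$ with $H$-Lipschitz gradients. Let $X$ be closed and convex with diameter at most $1$, and let $\delta\in\,]0,1/2]$. One gradient-mapping step, followed by Nesterov's accelerated minimax scheme, finds $v\in X$ with $f(v)\le\min_Xf+\delta$. It uses $O(\sqrt H\ln(H/\delta))$ evaluations of the component functions and their gradients.
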